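# Noisy Outside, Steady Inside: Tight Reconstruction Bounds for Curious Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a client can invert the difference between consecutive global models to estimate the data of its peers. Yue, Jin, Wong, and Dai bounded the error of this attack in round $k$ by a base error, an objective-gap term with a coefficient of order $\sqrt k$, and a noise term with a coefficient of order $k$. In this paper, we lower these orders to $1$ and $\sqrt k$, and we prove that both are optimal at every fixed admissible learning rate. For learning rates of order $k^{-1/2}$, the noise coefficient decays as $k^{-1/4}\sqrt{\log k}$, which is also optimal. Our bound has explicit terms for clipping, sampling, local steps, poisoning, and robust aggregation. A counterexample shows that the earlier bound, which has no such terms, does not hold as stated. Finally, we prove that under plain averaging one malicious client can remove both the objective-gap term and all growth in $k$.

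## 1. Introduction

Federated learning (FL) trains a model on data that remain with the clients [2]. The exchanged gradients still carry information about those data, and gradient inversion can recover individual examples [3]. Clients commonly respond with clipping and Gaussian noise, which provide differential privacy (DP) [4]. Servers use robust aggregation to limit the damage done by Byzantine clients [5].

Yue et al. [1] studied a *maliciously curious client*, which poisons its uploads in order to reconstruct the data of its peers. Their main theorem bounds the error of a Lipschitz reconstruction function as training proceeds. The theorem has no matching lower bound, covers a single local step, and analyzes a training run without poisoning. The benefit of poisoning is left as a conjecture.

In this work, we determine how fast the error can grow and how much a malicious client can reduce that growth. Table 1 compares the rates. We make three contributions.

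- We prove an upper bound that improves both time-dependent coefficients of [1] by at least a factor of order $\sqrt k$. It also covers local steps, poisoning, and robust aggregation.
- We prove lower bounds that match it up to an absolute constant for constant learning rates and for all learning rates up to order $k^{-1/2}$. Between these regimes, the exponent of the learning rate in one term remains open.
- We give a poisoning strategy whose error bound has no objective-gap term and does not grow with $k$. Its noise floor is optimal among all poisoning strategies.

**Table 1.** Coefficients in the reconstruction bound. The learning rate is $\eta$, the smoothness constant is $L_g$, and $\alpha=\eta L_g$.

| Setting | Objective gap | Noise |
|---|---|---|
| Yue et al. [1] | $O(\sqrt k)$ | $O(k)$ |
| This paper, $\alpha=1$ | $\Theta(1)$ | $\Theta(\sqrt k)$ |
| This paper, $\alpha=k^{-1/2}$ | $\Theta(1)$ | $\Theta(k^{-1/4}\sqrt{\log k})$ |
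| This paper, nonincreasing expected objective | $O(1)$ | $O(\sqrt\alpha)$ |
| This paper, with poisoning, $\alpha\le1/2$, $k\to\infty$ | $0$ | $\Theta(\alpha)$ |

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 presents the upper bounds and the attack. Section 5 evaluates the bounds on worst-case instances, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Reconstruction Attacks and Their Error

The closest work is [1], from which we take the threat model, the assumptions, and the error metric. We know of no later improvement of its theorem. Shrikanth et al. [6] recently demonstrated client-side recovery of text from one aggregated update.

Other analyses ask how much a given release reveals. Guo et al. [7] derived error lower bounds from privacy guarantees, and Liu et al. [8] bounded the error for two-layer networks. Cairney-Leeming et al. [9] located the privacy budget at which an informed attacker starts to succeed. Zhang et al. [10] studied the response of inversion to a gradient perturbation. Our question is different: we bound the change in the error of a fixed reconstruction function along a training run.

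### 2.2 Poisoning Attacks

Poisoning can strengthen inference attacks [11]. Under plain averaging, one client can also overwrite the global model by scaling its upload [12]. Our attack applies this model replacement idea in every round. What we add is the reconstruction guarantee and its optimality.

### 2.3 Noisy Gradient Dynamics

Gradient descent with Gaussian noise is the unadjusted Langevin algorithm. Its relative entropy analysis, including a per-step discretization error of order $\alpha^2d$ in dimension $d$, appears in [13], [14] for normalizable targets. Fournier and Tardif [15] used an unnormalized entropy for a priori estimates in continuous time. Katsoulakis et al. [16] measured the irreversibility of the Euler scheme by comparing forward and backward transitions. Our Lemma 1 builds on these ideas and allows objectives that are unbounded below. We combine it with a perturbed-iterate argument in the spirit of [17].

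Our lower bounds adapt Brownian ratchets [18] and transport by state-dependent diffusion [19]. We verify them with weak expansions of the kind developed in [20].

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and $a_+=\max\{a,0\}$. The letters $c,c'$ denote positive absolute constants that may change between lines. The symbols $\lesssim$ and $\gtrsim$ hide such constants.

### 3.1 Federated Learning with Local DP

There are $M$ clients with empirical objectives $f_m:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_m f_m$. The data and the initial model $w^{(0)}$ are fixed.

In FedSGD, each client samples $B$ examples uniformly and clips each gradient to norm at most $C$. It uploads their mean plus $\mathcal N(0,(C\sigma/B)^2I_d)$ noise. In FedAvg, it takes $\tau$ such steps of size $\eta/\tau$ and uploads the mean of the $\tau$ noisy gradients. The server aggregates the uploads into $g^{(k)}$ and broadcasts
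$$w^{(k+1)}=w^{(k)}-\eta g^{(k)}.$$

### 3.2 Defenses and the Residual

Let $\mathcal F_j$ be the history before round $j$. Let $n^{(j)}\sim\mathcal N(0,s^2I_d)$ be the averaged DP noise of that round, which is independent of $\mathcal F_j$.

**Definition 1.** The *residual* is $r^{(j)}=g^{(j)}-\nabla f(w^{(j)})-n^{(j)}$. Its bias and fluctuation up to round $k$ are
$$\beta=\max_{j\le k}\big\|\mathbb E[r^{(j)}\mid\mathcal F_j]\big\|_{L^2},\qquad \gamma=\max_{j\le k}\big\|r^{(j)}-\mathbb E[r^{(j)}\mid\mathcal F_j]\big\|_{L^2}.$$

We only require these quantities to be finite. In particular, $r^{(j)}$ may depend on $n^{(j)}$.

**Example 1.** (FedSGD.) Here $s=C\sigma/(B\sqrt M)$ and $\gamma\le C/\sqrt{MB}$, and $\beta$ is the clipping bias. With full batches and inactive clipping, $\beta=\gamma=0$.

**Example 2.** (Robust aggregation.) Let $f$ and $M$ refer to the benign clients. Suppose, as in [5], that the squared distance from the aggregate to the benign mean is at most $\kappa$ times the empirical variance of the benign uploads. Each benign upload has second moment at most $C^2+Mds^2$. Any poisoning therefore adds at most $\sqrt{\kappa(C^2+Mds^2)}$ to the bounds on $\beta$ and $\gamma$ in Example 1.

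**Example 3.** (FedAvg.) Here $s=C\sigma/(B\sqrt{M\tau})$. Every local iterate is within $\eta(C+\sqrt{Md}\,s)$ of the global model in $L^2$. If each $\nabla f_m$ is $L_g$-Lipschitz, client drift contributes at most $\eta L_g(C+\sqrt{Md}\,s)$ to $\beta$ and $\gamma$, in addition to the clipping and sampling errors.

## 4. Impact of Curious Clients over Time

We first recall the threat model. We then bound the error along an arbitrary training run and show how an attacker can change the run in its favor.

### 4.1 Threat Model

**Attacker's Goal.** One client wants to estimate inputs $x_1,\dots,x_N\in\mathbb R^{d_{\rm in}}$ held by its peers.

**Attacker's Capability and Knowledge.** It knows the protocol and the broadcast models, so it can compute $g^{(k)}$. It chooses each upload freely, without seeing the other uploads of that round.

**Defender's Capability.** Benign clients may use local DP. The server may use any aggregation rule, except where we specify plain averaging.

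### 4.2 Quantifying the Growth of the Error

The attacker applies reconstruction functions $\psi_i:\mathbb R^d\to\mathbb R^{d_{\rm in}}$. Define
$$\mathcal E(g)=\Big(\frac1N\sum_{i=1}^N\|\psi_i(g)-x_i\|^2\Big)^{1/2},\qquad e^{(k)}=\|\mathcal E(g^{(k)})\|_{L^2}.$$
The root mean square error of [1] equals $e^{(k)}/\sqrt{d_{\rm in}}$. The objective gap is
$$\Delta=\big[f(w^{(0)})-\mathbb Ef(w^{(k+1)})\big]_+^{1/2}.$$
We keep the two assumptions of [1].

**Assumption 1.** Each $\nabla f_m$ is $L_g$-Lipschitz, and each $\psi_i$ is $L_\psi$-Lipschitz.

**Assumption 2.** All inputs and all reconstructions have norm $\upsilon$.

For FedSGD with $\eta=1/L_g$, the bound derived in [1, Theorem 1 and Appendix A] reads
$$e^{(k)}\le\min\Big\{e^{(0)}+L_\psi\big(\sqrt{8L_gk}\,\Delta+\sqrt8\,k\sqrt d\,s\big),\ 2\upsilon\Big\}.\tag{1}$$
The base error there is a maximum over $i$, whose $L^2$ norm is at least our $e^{(0)}$. Our main result is the following.

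**Theorem 1.** *Let Assumptions 1–2 hold, and let $\alpha=\eta L_g\in(0,1]$. For every $k\ge1$,*
$$e^{(k)}\le\min\Big\{e^{(0)}+cL_\psi\big(\rho_0\Delta+\rho_1\sqrt d\,s+\rho_2\beta+\rho_3\gamma\big),\ 2\upsilon\Big\},\tag{2}$$
*where*
$$\rho_0=\sqrt{L_g\min\{1,\alpha k\}},\quad \rho_1=\sqrt{\alpha\log(1+\alpha k)+\alpha^3k},\quad \rho_2=1+\sqrt{\alpha k},\quad \rho_3=1+\alpha\sqrt k.$$
*If $\mathbb Ef(w^{(j)})$ is nonincreasing in $j$, then $k$ may be replaced by $\min\{k,1/\alpha\}$ in all four coefficients.*

*Proof.* See Appendix A. ∎

The proof of (1) drops the cross terms between per-example gradients, and in doing so it asserts condition (3) below. That condition can fail, as Section 5.1 shows. Where it holds, we improve (1) with explicit constants and no residual terms.

**Proposition 1.** *Consider FedSGD with local DP, plain averaging, no poisoning, and $\eta=1/L_g$. Let Assumption 1 hold, and put $\bar g^{(j)}=g^{(j)}-n^{(j)}$. If $k\ge1$ and*
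$$\mathbb E\langle\nabla f(w^{(j)}),\bar g^{(j)}\rangle\ge\mathbb E\|\bar g^{(j)}\|^2\quad\text{for all }j\le k,\tag{3}$$
*then $e^{(k)}\le e^{(0)}+L_\psi\sqrt{4L_g\Delta^2+2(k+1)ds^2}$.*

*Proof.* See Appendix A. ∎

**Remark 1.** (Impact of training progress.) The coefficient $\rho_0$ stops growing after $1/\alpha$ rounds. From then on, the round index matters only because the expected objective can rise. A rise can conceal an earlier fall, and with it a large change of the gradient.

**Remark 2.** (Impact of the noise.) The noise of round $k$ has the same law as the noise of round $0$, so $e^{(0)}$ already accounts for it. The term $\rho_1\sqrt d\,s$ measures the effect of earlier noise on the model. The descent inequality alone would give $\rho_1=\alpha\sqrt k$. Our entropy argument is what makes $\rho_1$ tend to zero at $\alpha=k^{-1/2}$.

**Remark 3.** (Extension to other protocols.) With Example 3, Theorem 1 gives an extension to FedAvg, which [1, Remark 5] leaves for future work. With Example 2, it covers poisoned runs under robust aggregation.

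### 4.3 Role of Poisoning

Suppose the server averages all $M\ge2$ uploads. If the attacker uploads $a^{(k)}$, it learns the benign contribution $q^{(k)}=g^{(k)}-a^{(k)}/M$. We define *delayed sign flipping* by
$$a^{(0)}=0,\qquad a^{(1)}=-2Mq^{(0)},\qquad a^{(k)}=-Mq^{(k-1)}\quad(k\ge2).\tag{4}$$
Let $A=\|q^{(0)}\|_{L^2}$ and $\nu=\|q^{(0)}-\mathbb Eq^{(0)}\|_{L^2}$. Let $e_*=\mathcal E(\mathbb Eq^{(0)})$ be the error at the mean initial update.

**Theorem 2.** *Consider FedAvg with clipping, sampling, and local DP, including the case $\tau=1$. Let Assumption 1 hold, and let every per-example gradient be $L_g$-Lipschitz. Suppose $\lambda=(1+\alpha/\tau)^\tau-1<1$. Under (4), for every $k\ge1$,*
$$\|\mathcal E(q^{(k)})\|_{L^2}\le e^{(0)}+L_\psi\Big(\lambda^kA+\frac{\sqrt2\,\lambda\nu}{1-\lambda}\Big),\tag{5}$$
$$\Big\|\mathcal E\Big(\frac1{k+1}\sum_{j=0}^kq^{(j)}\Big)\Big\|_{L^2}\le e_*+L_\psi\Big[\frac{\nu}{\sqrt{k+1}}+\frac{\lambda}{1-\lambda}\Big(\frac A{k+1}+\sqrt2\,\nu\Big)\Big].\tag{6}$$

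*Proof.* See Appendix A. ∎

**Remark 4.** (Benefit and cost of poisoning.) Neither bound contains the objective gap or the clipping bias. An attacker can always retain the error $e^{(0)}$ by storing its first estimate. Bound (6) does better when $e^{(0)}$ is dominated by a noise contribution of order $L_\psi\nu$, provided $\lambda$ is small and $k$ is large. The attack stalls training and uses large uploads, so we make no claim that it passes a robust filter.

## 5. Evaluation on Worst-Case Instances

We test the bounds on explicit instances. The lower bounds concern the worst case over objectives and reconstruction functions that satisfy Assumptions 1–2. They are not privacy guarantees against arbitrary attacks.

### 5.1 Necessity of a Residual Term

**Example 4.** (Failure of (1) under clipping.) Let $d=1$, $B=3$, $C=\eta=L_g=1$, $\sigma=0$, and $w^{(0)}=0$. Every client uses the same three examples, with input $(1,0)$ and labels $y=2,-1,-1$. The loss is $y(w-w^2/2)$. Then $f_m\equiv0$, so $\Delta=0$.

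Clipping gives $g^{(0)}=-1/3$, $w^{(1)}=1/3$, and $g^{(1)}=-1/9$. Take $\psi_i(g)=(\cos(g+\frac13),\sin(g+\frac13))$. Both assumptions hold and $e^{(0)}=0$, so the right side of (1) is zero. However, $e^{(1)}=2\sin(1/9)>0$. By continuity, no constant factor repairs (1) for all $\sigma>0$ either.

### 5.2 Tightness of the General Bound

**Theorem 3.** *Fix $d,d_{\rm in}\ge2$, $k\ge1$, $\alpha\in(0,1]$, $L_g,L_\psi,s>0$, $\Delta,\beta\ge0$, and $\gamma\in\{0\}\cup[s,\infty)$. For all sufficiently large $\upsilon$, there is an instance satisfying Assumptions 1–2, with objective gap exactly $\Delta$, bias at most $\beta$, and fluctuation at most $\gamma$, such that*
$$e^{(k)}\ge e^{(0)}+cL_\psi\big(\rho_0\Delta+\tilde\rho_1\sqrt d\,s+\rho_2\beta+\rho_3\gamma\big),\qquad\tilde\rho_1=\sqrt{\alpha\log(1+\alpha k)+\alpha^6k}.$$
*The instance is FedSGD with plain averaging and identical examples. Its gradients are bounded, so clipping is inactive when $C$ is large and $s$ is held fixed. One poisoning client supplies the residual, and no poisoning is used when $\beta=\gamma=0$.*

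*Proof.* See Appendix B. ∎

**Remark 5.** (Where the bounds match.) Theorems 1 and 3 agree up to an absolute constant in each of the following cases:

- $\alpha$ is bounded below by an absolute constant, which includes the choice $\alpha=1$ made in [1];
- $\alpha\le k^{-1/2}$;
- $\beta^2+\alpha\gamma^2\ge\alpha^2ds^2$.

In all other cases they differ by a factor of at most order $\alpha^{-3/2}$, uniformly in $k$, $d$, $s$, and $\Delta$.

**Remark 6.** (Source of the $\sqrt k$ growth.) On a slightly tilted asymmetric periodic objective, noisy gradient descent moves uphill at a constant average speed. This happens with exact gradients and benign clients. The resulting rise of order $k$ conceals a gradient change of order $\sqrt k$.

### 5.3 Optimality of the Poisoning Strategy

For full-batch FedSGD, $\lambda=\alpha$ and $\nu=\sqrt d\,s$, where $s$ is now the noise level of $q^{(k)}$. If $\alpha\le1/2$, the excess error bound in (5) tends to a floor of order $L_\psi\alpha\sqrt d\,s$. No strategy achieves a smaller order in the worst case.

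**Proposition 2.** *Let $d_{\rm in}\ge2$, $s>0$, and $C\ge\alpha\sqrt d\,s$. For all sufficiently large $\upsilon$, there is a FedSGD instance satisfying Assumptions 1–2, with identical examples, such that every poisoning strategy has*
$$\|\mathcal E(q^{(k)})\|_{L^2}\ge\|\mathcal E(q^{(0)})\|_{L^2}+cL_\psi\alpha\sqrt d\,s\qquad\text{for all }k\ge1.$$

*Proof.* See Appendix B. ∎

At a fixed $\alpha\le1/2$, the worst-case excess error of a passive listener thus grows as $\sqrt k$, while that of a poisoning client stays bounded. This proves a worst-case form of Conjecture C-1 of [1], which predicts that poisoning helps reconstruction.

## 6. Conclusion

We have determined the worst-case dependence of the reconstruction error on the round, the model dimension, the noise level, and the objective gap. We have also shown that one malicious client can stop the growth of this error under plain averaging. Two questions remain open. The first is the exact power of $\alpha$, between $3$ and $6$, in the term of $\rho_1^2$ that is linear in $k$. The second is whether a guarantee like Theorem 2 holds against robust aggregation.

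## References

[1] K. Yue, R. Jin, C.-W. Wong, and H. Dai, "Byzantine outside, curious inside: Reconstructing data through malicious updates," arXiv:2506.11413, 2025.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," *NeurIPS*, 2019.

[4] M. Abadi et al., "Deep learning with differential privacy," *ACM CCS*, 2016.

[5] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[6] O. Shrikanth et al., "Stealing exact training data from other clients during federated learning," arXiv:2611.24689, 2026.

[7] C. Guo et al., "Bounding training data reconstruction in private (deep) learning," *ICML*, 2022.

[8] S. Liu et al., "Data reconstruction attacks and defenses: A systematic evaluation," arXiv:2402.09478, 2024.

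[9] M. Cairney-Leeming, S. Bombari, and M. Mondelli, "A sharp transition in data reconstruction under differential privacy," arXiv:2609.37344, 2026.

[10] H. Zhang et al., "Understanding deep gradient leakage via inversion influence functions," arXiv:2309.13016, 2023.

[11] F. Tramèr et al., "Truth serum: Poisoning machine learning models to reveal their secrets," *ACM CCS*, 2022.

[12] E. Bagdasaryan et al., "How to backdoor federated learning," *AISTATS*, 2020.

[13] S. Vempala and A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices," *NeurIPS*, 2019.

[14] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," *COLT*, 2022.

[15] N. Fournier and C. Tardif, "On the simulated annealing in $\mathbf R^d$," arXiv:2003.06360, 2020.

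[16] M. Katsoulakis, Y. Pantazis, and L. Rey-Bellet, "Measuring the irreversibility of numerical schemes for reversible stochastic differential equations," arXiv:1207.5665, 2012.

[17] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[18] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, 2002.

[19] M. Büttiker, "Transport as a consequence of state-dependent diffusion," *Z. Phys. B*, 1987.

[20] D. Talay and L. Tubaro, "Expansion of the global error for numerical schemes solving stochastic differential equations," *Stoch. Anal. Appl.*, 1990.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

## Appendix A. Proofs of the Upper Bounds

We first bound how far noise can raise the expected objective. We use Talagrand's inequality [21]: every probability measure $\mu$ on $\mathbb R^d$ satisfies
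$$W_2^2(\mu,\mathcal N(0,I_d))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I_d)),$$
where $W_2$ is the quadratic Wasserstein distance. Throughout, $T=\lceil1/\alpha\rceil$, so $1\le\alpha T\le2$.

**Lemma 1.** *Let $\nabla F$ be $\alpha$-Lipschitz with $\alpha\in(0,1]$. Let $y_0$ be deterministic, and let*
$$y_{j+1}=y_j-\nabla F(y_j)+u_j+\xi_j$$
*be an adapted process, where $u_j$ is $\mathcal F_j$-measurable and $\xi_j\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_j$. If $U=\sum_{j<t}\mathbb E\|u_j\|^2<\infty$, then*
$$\mathbb EF(y_t)-F(y_0)\lesssim d\log(1+\alpha t)+\alpha^2td+U.$$

*Proof.* Put $G_j=\nabla F(y_j)$, $a_j=\|G_j\|_{L^2}$, $b_j=\|u_j\|_{L^2}$, and $\Phi_j=\mathbb EF(y_j)$.

**Step 1: Descent.** Smoothness gives
$$\Phi_{j+1}-\Phi_j\le\mathbb E\langle G_j,u_j-G_j\rangle+\tfrac\alpha2\big(\mathbb E\|u_j-G_j\|^2+d\big).$$
Since $\alpha\le1$, this implies
$$a_j^2\le2(\Phi_j-\Phi_{j+1})+b_j^2+\alpha d.\tag{7}$$
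Hence $\Phi_t-\Phi_0\le(U+\alpha td)/2$, which proves the lemma if $\alpha>1/2$ or $t\le T$. We may therefore assume $\alpha\le1/2$, $t>T$, and $\Phi_t\ge\Phi_0$. Summing (7) then gives
$$\sum_{j<t}a_j^2\le U+\alpha td.\tag{8}$$

**Step 2: Time reversal.** Define the error of the trapezoid rule,
$$R(y,y')=F(y')-F(y)-\tfrac12\langle y'-y,\nabla F(y)+\nabla F(y')\rangle,$$
and let $R_j=\mathbb ER(y_j,y_{j+1})$. For $j\ge1$, let $H_j=H(y_j)$ be the differential entropy. It is finite because $y_j$ is a Gaussian convolution with a finite second moment.

Put $v_j=y_{j+1}-y_j$ and $\tilde\xi_j=G_{j+1}-v_j$, so that $y_j=y_{j+1}-G_{j+1}+\tilde\xi_j$. Let $K_j$ be the expected KL divergence of the law of $\tilde\xi_j$ given $y_{j+1}$ from $\mathcal N(0,I_d)$. We have
$$H(\tilde\xi_j\mid y_{j+1})=H(y_j\mid y_{j+1})=H_j-H_{j+1}+H(y_{j+1}\mid y_j)\ge H_j-H_{j+1}+\tfrac d2\log(2\pi e).$$
Therefore $K_j\le H_{j+1}-H_j+\frac12(\mathbb E\|\tilde\xi_j\|^2-d)$. Moreover, $d=\mathbb E\|v_j+G_j\|^2-b_j^2$, and
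$$\|\tilde\xi_j\|^2-\|v_j+G_j\|^2=\|G_{j+1}\|^2-\|G_j\|^2-2\langle v_j,G_j+G_{j+1}\rangle.$$
With $\Psi_j=2\Phi_j-\frac12a_j^2-H_j$, these facts yield
$$\Psi_{j+1}-\Psi_j\le2R_j-K_j+\tfrac12b_j^2.\tag{9}$$

**Step 3: The trapezoid error.** Write
$$R(y,y+v)=\big[F(y+v)-F(y)-\langle\nabla F(y),v\rangle\big]-\tfrac12\langle v,\nabla F(y+v)-\nabla F(y)\rangle.$$
When $v$ is replaced by $v'$, each of the two parts changes by at most $\frac\alpha2(\|v\|+\|v'\|)\|v-v'\|$. Thus
$$|R(y,y+v)-R(y,y+v')|\le\alpha(\|v\|+\|v'\|)\|v-v'\|.\tag{10}$$

Let $\bar R_j=\mathbb ER(y_j,y_j-G_j+\xi)$, where $\xi$ is a standard Gaussian vector independent of $y_j$. Let $V_j=\sqrt d+a_j+a_{j+1}+b_j$. By (10) and Cauchy–Schwarz,
$$|\bar R_j|\le\alpha(a_j^2+d),\qquad R_j\le\bar R_j+2\alpha V_jb_j.$$

Apply Talagrand's inequality conditionally on $y_{j+1}$. It provides a standard Gaussian $\xi'$, independent of $y_{j+1}$, with $\mathbb E\|\tilde\xi_j-\xi'\|^2\le2K_j$. Since $R$ is antisymmetric, $R_j=-\mathbb ER(y_{j+1},y_{j+1}-G_{j+1}+\tilde\xi_j)$. Another use of (10) gives
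$$R_j\le-\bar R_{j+1}+2\alpha V_j\sqrt{2K_j}\le-\bar R_{j+1}+2\alpha^2V_j^2+K_j.$$
Add the two bounds on $R_j$ and substitute into (9). For $J_j=\Psi_j+\bar R_j$, we obtain
$$J_{j+1}-J_j\le3\alpha^2V_j^2+\tfrac32b_j^2.$$
Summing over $T\le j\le t-2$ and using (8),
$$J_{t-1}-J_T\lesssim\alpha^2td+U.\tag{11}$$

**Step 4: The endpoints.** The chain rule and data processing for KL divergence give
$$K:=\mathrm{KL}\big(\mathrm{law}(y_T)\,\|\,\mathcal N(y_0,TI_d)\big)\le\tfrac12\sum_{j<T}\mathbb E\|G_j-u_j\|^2\le\sum_{j<T}(a_j^2+b_j^2).$$
By (7), $K\le2(\Phi_0-\Phi_T)+2U+2d$. The definition of $K$ gives $H_T\ge\frac d2\log(2\pi T)-K$. Since $\alpha\le1/2$,
$$J_T\le2\Phi_T-H_T+\alpha d\le2\Phi_0-\tfrac d2\log(2\pi T)+2U+3d.\tag{12}$$
At the other end, (7) gives
$$J_{t-1}\ge2\Phi_{t-1}-a_{t-1}^2-\alpha d-H_{t-1}\ge2\Phi_t-U-d-H_{t-1}.\tag{13}$$

By (8) and $\alpha t\ge1$,
$$\mathbb E\|y_{t-1}-y_0\|^2\le3t\Big(\sum_{j<t}a_j^2+U+d\Big)\le6t(U+\alpha td).$$
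The Gaussian maximizes entropy at a given second moment, and $1/T\le\alpha$. Hence
$$H_{t-1}-\tfrac d2\log(2\pi T)\le\tfrac d2\log\big(6e\,\alpha t(\alpha t+U/d)\big)\le d\log(5\alpha t)+\tfrac U2.\tag{14}$$
Combining (11)–(14) proves the lemma. ∎

*Proof of Theorem 1.* Assumption 2 gives $e^{(k)}\le2\upsilon$. The function $\mathcal E$ is $L_\psi$-Lipschitz, and $\nabla f(w^{(0)})+n^{(k)}$ has the same law as $\nabla f(w^{(0)})+n^{(0)}$. Two triangle inequalities give
$$e^{(k)}\le e^{(0)}+L_\psi\big(\|\nabla f(w^{(k)})-\nabla f(w^{(0)})\|_{L^2}+2\beta+2\gamma\big).\tag{15}$$
We may assume $s>0$. Otherwise, add independent Gaussian noise to each $n^{(j)}$, subtract it from $r^{(j)}$, and let its variance tend to zero.

**Rescaling.** Put $z_j=w^{(j)}/(\eta s)$ and $F(z)=f(\eta sz)/(\eta s^2)$. Then $\nabla F$ is $\alpha$-Lipschitz, and
$$z_{j+1}=z_j-\nabla F(z_j)-r^{(j)}/s+\xi_j,\qquad\xi_j=-n^{(j)}/s.$$
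Define
$$\delta=\frac{\Delta^2}{\eta s^2},\quad b=\frac{\beta+\sqrt\alpha\,\gamma}s,\quad\Lambda=\frac{\beta^2}{s^2}+\alpha\Big(\sqrt d+\frac\gamma s\Big)^2\lesssim b^2+\alpha d.$$
Let $D=\|\nabla F(z_k)-\nabla F(z_0)\|_{L^2}$. Since $s^2\alpha\delta=L_g\Delta^2$, by (15) it suffices to show
$$D^2\lesssim\min\{1,\alpha k\}\,\alpha\delta+\rho_1^2d+\alpha kb^2.\tag{16}$$

Now let $a_j=\|\nabla F(z_j)\|_{L^2}$ and $\Phi_j=\mathbb EF(z_j)$. Each increment of $z_j$ is the sum of $-\nabla F(z_j)$, a predictable term of $L^2$ norm at most $\beta/s$, and a martingale difference of $L^2$ norm at most $\sqrt d+\gamma/s$. The calculation for (7) gives
$$a_j^2\le2(\Phi_j-\Phi_{j+1})+\Lambda.\tag{17}$$
For $0\le j-i\le4/\alpha$, Cauchy–Schwarz and the orthogonality of martingale differences give
$$\|\nabla F(z_j)-\nabla F(z_i)\|_{L^2}^2\le\alpha^2\|z_j-z_i\|_{L^2}^2\lesssim\alpha(j-i)\Big(\alpha\sum_{l=i}^{j-1}a_l^2+\Lambda\Big).\tag{18}$$

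**Short runs.** Let $k<2T$, so that $\alpha k\le4$. Sum (17) over $0\le j\le k$ and apply (18). This gives $D^2\lesssim\alpha k(\alpha\delta+\Lambda)$, which implies (16).

**Long runs.** Let $k\ge2T$ and $k'=k+1-T$. Consider the windows $\{0,\dots,T-1\}$ and $\{k',\dots,k\}$. Let $S$ be the sum of $a_j^2$ over both windows, and let $a_*$ be the largest $a_j$ in them.

Each window contains an index with $a_j^2\le S/T\le\alpha S$. Hence (18) gives $a_*^2\lesssim\alpha S+\Lambda$. By (17), $S\le2\delta+2(\Phi_{k'}-\Phi_T)+2T\Lambda$. Therefore
$$D^2\le4a_*^2\lesssim\alpha\delta+\alpha(\Phi_{k'}-\Phi_T)_++\Lambda.\tag{19}$$
If the expected objective is nonincreasing, the middle term vanishes. Together with the bound for short runs, this proves the last claim of the theorem.

In general, define $\zeta_T=0$ and $\zeta_{j+1}=(1-\alpha)\zeta_j+r^{(j)}/s$. Treating the predictable and martingale parts separately gives
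$$\|\zeta_j\|_{L^2}\le\frac\beta{s\alpha}+\frac\gamma{s\sqrt\alpha}=\frac b\alpha.$$
The process $y_j=z_j+\zeta_j$ satisfies the recursion of Lemma 1 with
$$u_j=\nabla F(y_j)-\nabla F(z_j)-\alpha\zeta_j.$$
This vector is $\mathcal F_j$-measurable, and $\|u_j\|_{L^2}\le2b$. Apply Lemma 1 conditionally on $\mathcal F_T$ and take expectations:
$$\mathbb EF(y_{k'})-\Phi_T\lesssim d\log(1+\alpha k)+\alpha^2kd+kb^2.$$
Smoothness gives $\Phi_{k'}\le\mathbb EF(y_{k'})+a_*b/\alpha+b^2/(2\alpha)$. Substituting into (19) and using $\alpha k\ge1$,
$$a_*^2\lesssim\alpha\delta+\rho_1^2d+\alpha kb^2+a_*b.$$
Young's inequality absorbs the last term, and (16) follows. ∎

*Proof of Proposition 1.* The noise $n^{(j)}$ is independent of $(w^{(j)},\bar g^{(j)})$. Smoothness and (3) give
$$\mathbb E\|\bar g^{(j)}\|^2\le2L_g\,\mathbb E\big[f(w^{(j)})-f(w^{(j+1)})\big]+ds^2.$$
Hence
$$\mathbb E\|\bar g^{(k)}-\bar g^{(0)}\|^2\le2\sum_{j=0}^k\mathbb E\|\bar g^{(j)}\|^2\le4L_g\Delta^2+2(k+1)ds^2.$$
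The vector $\bar g^{(0)}+n^{(k)}$ has the law of $g^{(0)}$, so the Lipschitz property of $\mathcal E$ completes the proof. ∎

*Proof of Theorem 2.* Write $q^{(j)}=Q(w^{(j)},\omega_j)$, where the i.i.d. variables $\omega_j$ collect the benign batches and noise of round $j$. Clipping is a projection onto a ball, so it is nonexpansive. The distance between two local runs with the same randomness therefore grows by a factor of at most $1+\alpha/\tau$ per step. It follows that
$$\|Q(w,\omega)-Q(w',\omega)\|\le\frac{L_g}\tau\sum_{l=0}^{\tau-1}(1+\alpha/\tau)^l\,\|w-w'\|=\frac\lambda\eta\|w-w'\|.$$

By induction, (4) gives
$$w^{(1)}=w^{(0)}-\eta q^{(0)},\qquad w^{(j+1)}=w^{(0)}-\eta(q^{(j)}-q^{(0)})\quad(j\ge1).$$
Let $\hat q_j=Q(w^{(0)},\omega_j)$. These are i.i.d., and $\hat q_0=q^{(0)}$. The errors $\epsilon_j=\|q^{(j)}-\hat q_j\|_{L^2}$ satisfy $\epsilon_0=0$, $\epsilon_1\le\lambda A$, and $\epsilon_{j+1}\le\lambda(\epsilon_j+\sqrt2\,\nu)$ for $j\ge1$. Thus
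$$\epsilon_j\le\lambda^jA+\frac{\sqrt2\,\lambda\nu}{1-\lambda},$$
which proves (5). The mean of $\hat q_0,\dots,\hat q_k$ is at $L^2$ distance $\nu/\sqrt{k+1}$ from $\mathbb Eq^{(0)}$. Adding the mean of the $\epsilon_j$ proves (6). ∎

## Appendix B. Proofs of the Lower Bounds

We first convert a shift of the update into a reconstruction error. In this appendix, $\xi$ and $\xi_j$ are independent standard Gaussian scalars.

**Lemma 2.** *Let $v$ be a unit vector and $g_*$ a constant. Suppose that*
$$\langle v,g^{(0)}\rangle=g_*+\langle v,n^{(0)}\rangle,\qquad\langle v,g^{(k)}\rangle=g_*-Z+\langle v,n^{(k)}\rangle,$$
*where $Z\in L^2$ is independent of $n^{(k)}$. There are inputs and $L_\psi$-Lipschitz reconstruction functions satisfying Assumption 2 for which*
$$\lim_{\upsilon\to\infty}\big(e^{(k)}-e^{(0)}\big)=L_\psi\Big(\|(Z+s\xi)_+\|_{L^2}-\frac s{\sqrt2}\Big)\ge\frac{L_\psi\,\mathbb EZ}{\sqrt\pi}.$$

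*Proof.* Take $x_i=\upsilon(1,0,\dots,0)$ and
$$\psi_i(g)=\upsilon(\cos\theta,\sin\theta,0,\dots,0),\qquad\theta=\min\big\{\pi,\ L_\psi(g_*-\langle v,g\rangle)_+/\upsilon\big\}.$$
The error $2\upsilon\sin(\theta/2)$ is at most $L_\psi(g_*-\langle v,g\rangle)_+$ and converges to it. Dominated convergence gives the limit. By Cauchy–Schwarz,
$$\|(Z+s\xi)_+\|_{L^2}\ge\sqrt2\,\mathbb E[(Z+s\xi)\xi_+]=\frac{\mathbb EZ}{\sqrt\pi}+\frac s{\sqrt2}.\qquad∎$$

*Proof of Theorem 3.* A sum of a bounded number of nonnegative terms is comparable to its largest term. It therefore suffices to attain each term separately, on an instance with gap exactly $\Delta$. Put $t=k+1$.

**Step 1: Concealing a fall.** Give every example the loss
$$f(w)=\tfrac{L_g}2w_1^2+f^\circ(w_2,\dots,w_d),$$
and start at $w^{(0)}=(G/L_g,0,\dots,0)$. The residual acts only on coordinates $2,\dots,d$, and it is zero unless specified. A client produces it by adding $Mr^{(j)}$ to its upload.

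Let $\Gamma$ be the expected rise of $f^\circ$ over $t$ rounds. In every instance that we use, $\Gamma\ge0$. The variable $X_j=L_gw_1^{(j)}$ has mean $(1-\alpha)^jG$. We choose $G>0$ such that
$$G^2\big(1-(1-\alpha)^{2t}\big)-\operatorname{Var}X_t=2L_g(\Delta^2+\Gamma),$$
which makes the gap exactly $\Delta$.

Let $\chi=\min\{1,\alpha k\}$. Then $1-(1-\alpha)^{2t}\le4\chi$ and $1-(1-\alpha)^k\ge\chi/2$. Along the first coordinate, Lemma 2 applies with $Z=G-X_k$, and
$$\mathbb EZ\ge\sqrt{\chi L_g(\Delta^2+\Gamma)/8}.\tag{20}$$
Taking $f^\circ=0$ gives the term $\rho_0\Delta$.

**Step 2: The terms $\beta$, $\gamma$, and $\sqrt{\alpha k}\,\beta$.** Take $f^\circ=0$, and use a residual only in round $k$ and coordinate $2$. The value $-\beta$ gives $Z=\beta$ in Lemma 2. The value $\pm\gamma$ with a fair random sign gives the limit $L_\psi(\sqrt{s^2+\gamma^2}-s)/\sqrt2$. This is at least $cL_\psi\gamma$ when $\gamma\ge s$.

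If $\alpha k<1$, then $\sqrt{\alpha k}\,\beta\le\beta$. Otherwise, take $f^\circ=\beta w_2/2$ and the residual $-\beta$ in coordinate $2$ in every round. Then $\Gamma=t\eta\beta^2/4$, and (20) gives the term $\sqrt{\alpha k}\,\beta$.

**Step 3: The logarithmic noise term.** Take $f^\circ=\eta s^2\sum_{i\ge2}F(w_i/(\eta s))$. Each rescaled coordinate follows $z_{j+1}=z_j-F'(z_j)+\xi_j$ with $z_0=0$.

Suppose first that $\alpha k<1$. Let $F(z)=\alpha z_+^2/8$ and $S_j=\sum_{l<j}\xi_l$. Then $z_j\le S_j$, so
$$\mathbb E(z_k)_+\ge\mathbb E(S_k)_+-\frac\alpha4\sum_{j<k}\mathbb E(S_j)_+\ge\frac34\sqrt{\frac k{2\pi}}.$$
Apply Lemma 2 with $v=-(0,1,\dots,1)/\sqrt{d-1}$. We get $\mathbb EZ\gtrsim\alpha\sqrt{kd}\,s\gtrsim\tilde\rho_1\sqrt d\,s$. Since $\rho_3\le2$ here, all terms are now attained for $\alpha k<1$. From now on, let $\alpha k\ge1$.

Let $F(z)=\frac18\log(1+\alpha z^2)$. Then $|F''|\le\alpha$, $0\le zF'(z)\le\frac14$, and $|z-F'(z)|\le|z|$. By induction, $j/2\le\mathbb Ez_j^2\le j$ and $\mathbb Ez_j^4\le3j^2$. The Paley–Zygmund inequality gives $\mathbb P(z_t^2\ge t/4)\ge1/48$. Hence $L_g\Gamma\gtrsim\alpha ds^2\log(1+\alpha k)$, and (20) gives the logarithmic part of $\tilde\rho_1$.

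**Step 4: A criterion for uphill motion.** Write $\langle\cdot\rangle$ for the mean over a period. Let $a$ be smooth and $2\pi$-periodic, with primitive $V$ and $V(0)=0$. For $\vartheta,h>0$, give a coordinate $w$ the objective $\eta\vartheta^2V(y)/2$, where $y=\sqrt{2h}\,w/(\eta\vartheta)$. Its derivative is $L_g$-Lipschitz if $h\sup|a'|\le\alpha$. We take $h=c_0\alpha$ for a small absolute constant $c_0$.

If the gradient noise in this coordinate is conditionally $\mathcal N(0,\vartheta^2\Sigma(y))$, then
$$y_{j+1}=y_j-ha(y_j)+\sqrt{2h\Sigma(y_j)}\,\xi_j.$$
Suppose that $u'$ is periodic with $c\le u'\le c'$, and that $\mathbb E[u(y_{j+1})\mid y_j]-u(y_j)\ge\mu>0$ everywhere. The functions $u(y)-\langle u'\rangle y$ and $V(y)-\langle a\rangle y$ are periodic. If $\langle a\rangle>0$ and $|a|\le c'$, it follows that $\mathbb Ey_t\ge c\mu t-c'$, and then
$$\mathbb EV(y_t)\ge c\langle a\rangle\mu t-c'.\tag{21}$$

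**Step 5: The linear noise term.** Take $\vartheta=s$, $\Sigma=1$, and
$$a=\phi+\frac{h^2}{16},\qquad\phi=\cos y+\cos2y,\qquad V_0=\sin y+\tfrac12\sin2y.$$
For a smooth periodic function $p$ with primitive $P$, set
$$u=P-hP''+\frac{h^2}2P^{(4)}-\frac{h^3}6P^{(6)}.$$
Taylor's theorem gives $\mathbb Eu(y+\sqrt{2h}\,\xi)=P(y)+O(h^4)$. The expected increment of $u$ from $y$ is thus $P(y-ha)-u(y)+O(h^4)$, which equals
$$h(p'-ap)+\frac{h^2}2(a^2p'-p''')+\frac{h^3}6(p^{(5)}-a^3p'')+O(h^4).\tag{22}$$

Choose $p=p_0+hp_1+h^2p_2$, where $p_0=e^{V_0}$ and $p_i=q_ie^{V_0}$ for $i=1,2$. Here $q_1=\frac12\phi'+\frac34\phi^2$, and $q_2$ is a fixed periodic function specified below. All remainders are uniform in $y$.

We have $p_0'=\phi p_0$ and $p_0'''=(\phi''+3\phi\phi'+\phi^3)p_0$. The coefficient of $h$ in (22) therefore vanishes. So does the coefficient of $h^2$, which is $(q_1'-\frac12\phi''-\frac32\phi\phi')p_0$. The coefficient of $h^3$ is $(q_2'+\Theta-\frac1{16})p_0$, where
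$$\Theta=e^{-V_0}\Big[\tfrac12(\phi^2p_1'-p_1''')+\tfrac16(p_0^{(5)}-\phi^3p_0'')\Big].$$

Let $I=\langle\phi(\phi')^2\rangle$. Expanding the trigonometric products gives $I=3/4$. Integration by parts gives $\langle\phi^2\phi''\rangle=-2I$, and
$$\begin{aligned}
\langle e^{-V_0}(\phi^2p_1'-p_1''')\rangle&=\langle q_1(\phi\phi'-\phi'')\rangle=2I,\\
\langle e^{-V_0}p_0^{(5)}\rangle&=\langle(\phi^2-\phi')(\phi''+3\phi\phi'+\phi^3)\rangle=\langle\phi^5\rangle-5I,\\
\langle e^{-V_0}\phi^3p_0''\rangle&=\langle\phi^3(\phi'+\phi^2)\rangle=\langle\phi^5\rangle.
\end{aligned}$$
Thus $\langle\Theta\rangle=I/6=1/8$, and there is a periodic $q_2$ with $q_2'=\frac18-\Theta$. Expression (22) becomes $h^3p_0/16+O(h^4)$, which is at least $ch^3$ when $c_0$ is small. Also $u'=p_0+O(h)$ and $\langle a\rangle=h^2/16$. By (21),
$$\mathbb EV(y_t)\ge c\alpha^5t-c'.$$

Use this objective in each of the coordinates $2,\dots,d$. If $\alpha^5k$ exceeds a large absolute constant, then $L_g\Gamma\gtrsim\alpha^6kds^2$, and (20) gives the linear part of $\tilde\rho_1$. Otherwise $\alpha^6k\lesssim\alpha\log(1+\alpha k)$, and Step 3 already suffices.

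**Step 6: The term $\alpha\sqrt k\,\gamma$.** Let $\gamma\ge s$, and use Step 4 in coordinate $2$ with $\vartheta=\gamma$. Take a fresh centered Gaussian residual of variance $\gamma^2(2-\cos y)/3\le\gamma^2$. Then
$$\Sigma=(s/\gamma)^2+\tfrac13(2-\cos y)\in[\tfrac13,2].$$
Set $a=-\Sigma\cdot(\cos y+\frac1{20})$ and $u'=e^{-\sin y}$. Then $\langle a\rangle=\frac16-\frac1{20}\langle\Sigma\rangle\ge\frac1{12}$. The expected increment of $u$ is
$$h(\Sigma u''-au')+O(h^{3/2})=\tfrac1{20}h\Sigma u'+O(h^{3/2})\ge ch.$$
If $\alpha k$ exceeds a large absolute constant, (21) gives $L_g\Gamma\gtrsim\alpha^2k\gamma^2$, and (20) gives the required term. Otherwise $\alpha\sqrt k\,\gamma\lesssim\gamma$, and Step 2 suffices.

**Step 7: Bounded gradients.** Only the quadratic pieces in Steps 1 and 3 have unbounded derivatives. Truncate those derivatives at $\pm K$, which preserves their Lipschitz constants. As $K\to\infty$, the first $t$ iterates converge in $L^2$, uniformly for $G$ in compact sets.

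The signed gap $f(w^{(0)})-\mathbb Ef(w^{(t)})$ is continuous in $G$. Without truncation it is strictly increasing for $G>0$. The intermediate value theorem thus gives values $G_K\to G$ at which the truncated instance has gap exactly $\Delta$. Taking $K$ large and then $\upsilon$ large preserves every bound above up to a factor of $2$. ∎

*Proof of Proposition 2.* Let $w^{(0)}=0$. Give every example the separable loss $f$ with $\partial_if(w)=\min\{L_g|w_i|,\alpha s\}$. Its gradient has norm at most $\alpha\sqrt d\,s\le C$, so
$$q^{(k)}=(1-1/M)\nabla f(w^{(k)})+n^{(k)}.$$
Under any strategy, $w^{(k)}$ is the sum of $-\eta n^{(k-1)}$ and a vector independent of it. Among intervals of a given length, the centered one has the largest Gaussian mass. Hence
$$\mathbb P(|w_i^{(k)}|\ge\eta s)\ge\mathbb P(|\xi|\ge1)>0.3.$$
Apply Lemma 2 to $q^{(0)}$ and $q^{(k)}$, with $g_*=0$ and $v=-(1,\dots,1)/\sqrt d$. Then $\mathbb EZ\ge0.15\,\alpha\sqrt d\,s$. Since $0\le Z\le\alpha\sqrt d\,s$, the limit in Lemma 2 is uniform over strategies and rounds, so one threshold for $\upsilon$ works for all of them. ∎
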